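# Which Separation Landscapes Are Possible in Sufficient Dimension Reduction?

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum separation subspace is found by maximizing, over subspaces, the squared Hellinger distance between the projected classes. This objective is bounded and increases with the subspace. We ask whether it obeys any other law. Within one dimension it does not: every continuous assignment of binary experiments to the $q$-dimensional subspaces of $\mathbb R^p$ is a uniform limit of those produced by two class densities. Across dimensions it does. We prove a distribution-free inequality that bounds the average separation lost by one family of subspaces in terms of that lost by a family of lower dimension, even when no member of the first contains a member of the second. Apart from a boundary case, we determine all pairs of open families that admit such an inequality. Finally, every continuous monotone function with values in $[0,1]$ is a limit of separation objectives if $p=2$, and this fails for every $p\ge3$.

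**Keywords:** Cramér–Wold theorem; Grassmann manifold; Hellinger distance; maximum separation subspace; sufficient dimension reduction.

## 1. Introduction

### 1.1 Separation landscape

Let $Y\in\{1,2\}$ be a class label and $\mathbf X\in\mathbb R^p$ a predictor with class densities $f_1,f_2$. For a subspace $S$, let $\mathcal H(S)$ be the squared Hellinger distance between the two class distributions of the projection $\mathbf P_S\mathbf X$. We call $S\mapsto\mathcal H(S)$ the *separation landscape*. Zhang, Mai and Zou (2020) defined the maximum separation subspace (MASES) as a maximizer of smallest dimension. Related criteria appear in Zhu and Hastie (2003) and Wang et al. (2015).

The theory of MASES rests on five properties (Zhang et al., 2020, Proposition 1). Two of them interpret the values 0 and 1. The others say that separation depends only on the subspace, lies in $[0,1]$, and is monotone under inclusion. Is this list complete? For variable selection, secret sharing suggests that it is: any monotone family of sets of variables can be made to determine a label while all other sets reveal nothing (Ito et al., 1987). Linear projections, however, form a continuum of overlapping summaries of one vector.

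### 1.2 Approximate sufficiency

A subspace is a dimension reduction subspace (DRS) if $Y\perp\!\!\!\perp\mathbf X\mid\mathbf P_S\mathbf X$ (Cook, 1998). By Theorem 1 of Zhang et al. (2020), this happens exactly when the *loss*

$$\mathcal L(S)=\mathcal H(\mathbb R^p)-\mathcal H(S)$$

vanishes. Monotonicity says that a subspace containing a nearly sufficient one is nearly sufficient. A concrete form of our question is whether near sufficiency spreads in any other way.

### 1.3 Contributions and related works

We have three main results. Theorem 1 shows that there is no further law among subspaces of a single dimension. Theorem 2 gives a new law between different dimensions, under a geometric condition that is necessary and sufficient up to closures. Theorem 3 shows that the list is complete only for $p=2$.

Earlier work on projected distributions mostly concerns projections that agree or nearly agree. Bélisle et al. (1997) studied which families of projections determine a distribution, and Bobkov and Götze (2024) quantified the Cramér–Wold theorem in transport distance. Zaitsev (1998) constructed planar distributions that are far apart although all their one-dimensional projections are close in total variation. That is the phenomenon of Theorem 1 with $p=2$ and a constant target.

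The closest geometric results are the covering theorem of Davies (1952) and the "digital sundial" theorem of Falconer (1986), which prescribes almost all shadows of a set up to null sets. Chang et al. (2023) give a nonlinear version. These theorems concern supports, which do not determine statistical distances. Our auxiliary Lemma 1 is an analogue for densities. Theorem 1 goes further by prescribing an entire statistical experiment in every subspace, with no exceptional set. Theorems 2 and 3 use the energy method of Kaufman (1968), and we know of no earlier counterpart to either.

Section 2 treats a single dimension and Section 3 compares dimensions. Section 4 lists what remains open. All proofs are in the Appendix.

## 2. Separation within one dimension

### 2.1 General definition

A *model* is a pair of probability densities $(f_1,f_2)$ on $\mathbb R^p$, $p\ge2$. A *view* is a nonzero subspace. The Grassmannian $\mathcal G_{p,q}$ of $q$-dimensional views carries the uniform probability $\gamma_q$. For a density or measure $f$, we write $f_S$ for its projection onto $S$. Thus

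$$\mathcal H(S)=1-\int_S\sqrt{f_{1,S}f_{2,S}},\qquad \mathcal D_{TV}(S)=1-\int_S\min(f_{1,S},f_{2,S}),$$

and Le Cam's inequalities read

$$\mathcal H\le\mathcal D_{TV}\le\sqrt{\mathcal H(2-\mathcal H)}.\tag{2.1}$$

**Definition 1** *A function of views is admissible if it takes values in $[0,1]$, is continuous on each Grassmannian, and is monotone under inclusion. It is attainable if it is a uniform limit of separation landscapes.*

Landscapes are continuous because rotations act continuously on $L^1$. Hence attainable functions are admissible. Taking limits sets aside exact constraints that have no stable version. For instance, $\mathcal H=0$ on all lines forces $f_1=f_2$.

To treat different distances together, let $\rho_S$ be the law of $\Pr(Y=1\mid\mathbf P_S\mathbf X)$ under equal class probabilities. It determines the binary experiment up to equivalence (Blackwell, 1953), and hence its ROC curve. In particular,

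$$\mathcal H(S)=1-2\int\sqrt{u(1-u)}\,d\rho_S(u),\qquad \mathcal D_{TV}(S)=\int|2u-1|\,d\rho_S(u).\tag{2.2}$$

We call $S\mapsto\rho_S$ the *posterior map*. Its values lie in the compact set $\mathcal M$ of laws on $[0,1]$ with mean $1/2$, which we equip with the 1-Wasserstein distance $W$.

### 2.2 Every landscape occurs

**Theorem 1** *Let $1\le q<p$ and let $\rho^*:\mathcal G_{p,q}\to\mathcal M$ be continuous. Put $\rho^*_S=\delta_{1/2}$ if $\dim S<q$ and $\rho^*_S=(\delta_0+\delta_1)/2$ if $\dim S>q$. For every $\epsilon>0$ there is a model, with both classes finite normal mixtures, such that $W(\rho_S,\rho_S^*)<\epsilon$ for every view $S$.*

So the views of dimension $q$ can be prescribed freely, while all smaller views reveal almost nothing and all larger ones separate almost perfectly.

**Corollary 1**

1. *An admissible $h$ is attainable if $\max_{\mathcal G_{p,q}}h\le\min_{\mathcal G_{p,q+1}}h$ for all $q<p$.*
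2. *Every pair of continuous $[0,1]$-valued functions on $\mathcal G_{p,q}$, $q<p$, that satisfies (2.1) is a uniform limit of pairs $(\mathcal H,\mathcal D_{TV})$.*
3. *Let $h:\mathcal G_{p,1}\to[0,1]$ be continuous, $S_0$ a line, and $\epsilon>0$. There is a model in which $Y$ is a function of $\mathbf P_{S_0}\mathbf X$ and $|\mathcal H-h|<\epsilon$ on all lines at angle at least $\epsilon$ from $S_0$.*

The last statement bears on the initialization of MASES algorithms. Even in a noiseless single index model, the population objective can have any shape away from the true index.

## 3. Separation across dimensions

### 3.1 A comparison inequality

For a family $\mathcal U$ of views, define its set of *discarded directions* by

$$\mathcal N(\mathcal U)=\{u:\|u\|=1,\ u\perp S\text{ for some }S\in\mathcal U\}.$$

Exact sufficiency obeys an elementary covering rule.

**Proposition 1** *If every member of $\mathcal U$ is a DRS and $\mathcal N(\mathcal V)\subseteq\mathcal N(\mathcal U)$, then every member of $\mathcal V$ is a DRS.*

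Monotonicity is the special case in which each $T^\perp$, $T\in\mathcal V$, is covered by a single $S^\perp$. Whether the general rule is stable depends on the dimensions.

**Definition 2** *A family $\mathcal U\subseteq\mathcal G_{p,q}$ controls $\mathcal V\subseteq\mathcal G_{p,k}$ if there is $K<\infty$ such that every model satisfies*

$$\int_{\mathcal V}\mathcal L(T)\,d\gamma_k(T)\le K\int_{\mathcal U}\mathcal L(S)\,d\gamma_q(S).\tag{3.1}$$

**Theorem 2** *Let $1\le q,k<p$, and let $\mathcal U\subseteq\mathcal G_{p,q}$ and $\mathcal V\subseteq\mathcal G_{p,k}$ be nonempty and open.*

1. *If $k<q$, then $\mathcal U$ does not control $\mathcal V$.*
2. *If $k=q$, then $\mathcal U$ controls $\mathcal V$ if and only if $\gamma_q(\mathcal V\setminus\mathcal U)=0$.*
3. *If $k>q$, then $\mathcal U$ controls $\mathcal V$ if $\mathcal N(\overline{\mathcal V})\subseteq\mathcal N(\mathcal U)$, and only if $\mathcal N(\mathcal V)\subseteq\mathcal N(\overline{\mathcal U})$.*

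No smoothness, moment or support condition is imposed on the classes. The proof gives (3.1) with the same constant for the total variation loss. By summation, (3.1) also holds for the weighted pairwise separation of Zhang et al. (2020) with any number of classes.

The dividing line is the integral $\int\|\mathbf P_Tv\|^{-q}d\gamma_k(T)$, for a unit vector $v$. Its finiteness for $k>q$ yields (3.1). It diverges logarithmically at $k=q$, and a divergence of this kind drives the construction behind Theorem 1.

### 3.2 When monotonicity is the only law

**Theorem 3** *Every admissible function on the views of $\mathbb R^p$ is attainable if and only if $p=2$.*

For $p\ge4$ the failure follows from Theorem 2, as Example 1 shows. For $p=3$ a plane discards a single line, so covering reduces to inclusion. The obstruction is then different, and we find it using a Cantor set of planes.

### 3.3 Two illustrative examples

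In Example 1, let $p\ge4$, let $E$ be a plane, and put $h(S)=\min\{1,2\|\mathbf P_E\mathbf P_S\|_{op}\}$. This function is admissible. It equals 1 on the family $\mathcal U$ of lines at angle less than $60^\circ$ from $E$, and it is small on planes nearly orthogonal to $E$. Every direction is orthogonal to some line in $E$, so $\mathcal U$ controls the family of all planes. Since (3.1) passes to uniform limits, $h$ is not attainable. Yet its restriction to any one Grassmannian is a uniform limit of landscapes.

In Example 2, let $p=2$ and index lines by their angle $\theta$. For any integer $m\ge1$, Corollary 1 gives a model with, to any uniform accuracy,

$$\mathcal H=0.35+0.05\cos2m\theta,\qquad\mathcal D_{TV}=0.55-0.15\cos2m\theta.$$

The $m$ peaks of the Hellinger landscape are then the worst directions for classification. Their Bayes error is about $0.30$, against about $0.15$ in the valleys.

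## 4. Discussion

Our results concern population quantities. They give no bound on the number of mixture components in Theorem 1. We have not described all attainable functions for $p\ge3$, nor settled the boundary case in Theorem 2(3). It is also open whether Theorem 1 extends to the joint posterior of three or more classes, because our proof uses a one-dimensional Skorokhod embedding.

## Appendix A. Proofs and Technical Details

We write $\lesssim$ for an inequality up to a constant that does not depend on the model.

### Proof for Theorem 1

**Lemma 1** *Let $1\le q<p$, let $f$ be a density, and let $\mathcal K\subseteq\mathcal G_{p,q}$ be Borel. Call a view kept if it belongs to $\mathcal K$ or has dimension below $q$. There are finite normal mixtures $f^n$ such that, for almost every view $S$ of each dimension, $f^n_S\to f_S$ a.e. if $S$ is kept and $f^n_S\to0$ a.e. otherwise.*

In the first case, Scheffé's lemma gives $L^1$ convergence. In the second, $\int\min(f^n_S,g_S)\to0$ for every fixed density $g$.

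**Proof** Consider the cone of finite sums

$$t(S)=\sum_jc_j\|\phi_{j,S}\|_2^2,\qquad S\in\mathcal G_{p,q},\tag{A.1}$$

where $c_j>0$ and the $\phi_j$ are centered normal densities. Let $\mathcal T$ be its closure under convergence in measure. Call $(p,q)$ *rich* if $\mathcal T$ contains every measurable function with values in $[0,\infty)$.

*Step 1: the lemma holds for rich pairs.* Let $\mu$ be the law of $(S,y)$, where $\dim S$ is uniform on $\{1,\dots,p\}$, $S$ is uniform given its dimension, and $y$ is standard normal in $S$. It suffices to obtain convergence in $\mu$-measure and pass to a subsequence. By $L^1$ approximation, we may assume that $f$ is a finite normal mixture.

Fix $t$ as in (A.1) and an integer $n$, and put $L=n/(2\sum c_j)$. Let $F$ be a finite nonnegative combination of normal densities, and let $r>0$. Draw a Poisson process $\{x_i\}$ of intensity $Lr^{-q}F$, with independent marks $j_i$ whose probabilities are proportional to $c_j$. Put

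$$F'(x)=L^{-1}r^{q-p}\sum_i\phi_{j_i}\{(x-x_i)/r\}.$$

For $\dim S=k$ and $\lambda\ge0$, the Poisson Laplace functional gives

$$-\log\mathrm E\,e^{-\lambda F'_S(y)}=Lr^{k-q}\,\mathrm E_j\int_S\big\{1-e^{-\lambda r^{q-k}\phi_{j,S}(z)/L}\big\}F_S(y-rz)\,dz.$$

By dominated convergence, this tends to $F_S(y)\Psi_S(\lambda)$ as $r\to0$. Here $\Psi_S(\lambda)=\lambda$ if $k<q$, and $\Psi_S(\lambda)=0$ if $k>q$. If $k=q$,

$$\Psi_S(\lambda)=L\,\mathrm E_j\int_S(1-e^{-\lambda\phi_{j,S}/L})=\lambda-\lambda^2t(S)/n+O(\lambda^3/n^2).$$

In this last case $0<\Psi_S(\lambda)\le\lambda$ and $1/\Psi_S(\lambda)=1/\lambda+t(S)/n+O(n^{-2})$, uniformly for $0<\lambda\le2$. The $n$-fold iterate therefore satisfies

$$\Psi_S^{\circ n}(\lambda)\to\frac{\lambda}{1+\lambda t(S)}\qquad(n\to\infty).\tag{A.2}$$

Starting from $f$, apply the operation $F\mapsto F'$ successively with radii $r_1,\dots,r_n$, and call the result $G$. Let $r_n\to0$, then $r_{n-1}\to0$, and so on. Conditioning on the previous stage each time gives

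$$\mathrm E\,e^{-\lambda G_S(y)}\to\exp\{-f_S(y)\Psi_S^{\circ n}(\lambda)\}.$$

The total masses form a martingale, so $\mathrm E(\int G-1)^2=\sum r_i^q/L\to0$. Next let $n\to\infty$. Finally, use richness to let $t\to0$ a.e. on $\mathcal K$ and $t\to\infty$ a.e. off $\mathcal K$. Expanding the square below and using $\lambda=1,2$, we find that

$$\mathrm E\Big[\int\big\{e^{-G_S(y)}-e^{-1\{S\text{ kept}\}f_S(y)}\big\}^2d\mu+\Big(\int G-1\Big)^2\Big]$$

has iterated limit zero. Choose realizations for which the bracket tends to zero, and normalize them.

*Step 2: functions of one matrix entry.* Almost every $S$ is spanned by the columns of $\mathbf B=\binom{\mathbf I_q}{\mathbf A}$, with $\mathbf A\in\mathbb R^{(p-q)\times q}$. For covariance $\boldsymbol\Sigma$, the quantity $\|\phi_S\|_2^2$ equals $\det(\mathbf B^T\boldsymbol\Sigma\mathbf B)^{-1/2}$ times a positive factor depending only on $\mathbf A$. This factor does not affect richness, so we drop it.

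For invertible $\mathbf R,\mathbf Q$ and any $\mathbf C$,

$$\binom{\mathbf I}{\mathbf{RAQ}+\mathbf C}=\begin{pmatrix}\mathbf Q^{-1}&0\\ \mathbf{CQ}^{-1}&\mathbf R\end{pmatrix}\mathbf B\mathbf Q.$$

Hence $\mathcal T$ is invariant under $\mathbf A\mapsto\mathbf{RAQ}+\mathbf C$.

Take $\boldsymbol\Sigma$ diagonal, with first $q$ entries $(\epsilon^2,M^2,\dots,M^2)$ and remaining entries $(1,\delta,\dots,\delta)$. Multiply by $M^{q-1}$ and let $\delta\to0$, $M\to\infty$. After a translation, this shows that $\{\epsilon^2+(A_{11}-a)^2\}^{-1/2}$ belongs to $\mathcal T$. Integrate against a continuous compactly supported $g(a)\ge0$, divide by $2\log(1/\epsilon)$, and let $\epsilon\to0$. The limit is $g(A_{11})$.

Call a set of entries *free* if $\mathcal T$ contains all nonnegative measurable functions of them. We have shown that $\{A_{11}\}$ is free. In particular, $(2,1)$ is rich.

*Step 3: adding entries.* Suppose that $(k+1,k)$ is rich. We claim that finite sums $\sum_ig_i(y+\alpha_ix)$, with $g_i\ge0$ and $\alpha_i\in\mathbb R$, are dense in local measure among nonnegative functions of $(x,y)\in\mathbb R^k\times\mathbb R^k$.

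For a normal mixture $\psi$ on $\mathbb R^{1+k}$, Riemann sums put $I_\psi(x,y)=\int\psi(\alpha,y+\alpha x)\,d\alpha$ in the closure. Moreover,

$$I_\psi(x,y)=(1+\|x\|^2)^{-1/2}\psi_S\{\mathbf P_S(0,y)\},\qquad S=(1,x)^\perp.$$

By Step 1, the closure thus contains $1_D(x)I_\psi(x,y)$ for every density $\psi$ and Borel set $D$. Take $\psi(\alpha,u)=\delta^{-1}1_{[0,\delta]}(\alpha)g(u)$, with $g$ a continuous density, and let $\delta\to0$. We obtain $1_D(x)g(y)$, and such products generate a dense cone.

Now let $z,x,y$ be disjoint lists of entries of $\mathbf A$, with $x,y$ of length $k$. Suppose $\mathcal T$ contains all nonnegative functions of $(z,y+\alpha x)$ for each $\alpha$. Multiplying the claim by functions of $z$ shows that $(z,x,y)$ is free.

*Step 4: induction.* Use Step 3 with $k=1$ and the operation that adds $\alpha$ times column $j+1$ to column $j$. Adding one entry at a time, we find that the first row is free. Hence $(k+1,k)$ is rich for every $k$. Row operations show in the same way that the first column is free. Finally, use Step 3 with $k=p-q$ and the same column operations to add one whole column at a time. Every pair $(p,q)$ is rich. ■

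We next record two stability bounds. Let $\varphi$ be 1-Lipschitz with $\varphi(1/2)=0$, and put $\Phi(a,b)=\frac12(a+b)\varphi\{a/(a+b)\}$. For a pair $\mathbf g=(g_1,g_2)$ of nonnegative integrable functions, put $J(\mathbf g)=\int\Phi(\mathbf g)$. Then $\int\varphi\,d\rho_S=J(f_{1,S},f_{2,S})$. The function $\Phi$ is homogeneous and 1-Lipschitz for the $\ell^1$ norm $|\cdot|$. It follows that $|\Phi(u+v)-\Phi(u)-\Phi(v)|\le2\min(|u|,|v|)$, and hence

$$|J(\mathbf g)-J(\mathbf g')|\le\int|\mathbf g-\mathbf g'|,\qquad\Big|J\Big(\sum_i\mathbf g^i\Big)-\sum_iJ(\mathbf g^i)\Big|\le2\sum_{i<j}\int\min(|\mathbf g^i|,|\mathbf g^j|).\tag{A.3}$$

In particular, posterior maps are continuous, and small $L^1$ changes in a model change them uniformly little. The assertion about normal mixtures is therefore automatic.

**Lemma 2** *(a) Convex combinations of posterior maps are uniform limits of posterior maps. (b) A continuous map $\rho^*$ that is a limit of posterior maps in $\sum_k\gamma_k$-measure is also a uniform limit of them.*

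**Proof** (a) By approximation and repetition, it suffices to average $m$ models, with $m$ arbitrarily large. After truncation and rescaling, each is supported in the unit ball.

Choose generic points $z_1,\dots,z_m$. For every forest with $p$ edges on $\{1,\dots,m\}$, the differences $z_i-z_j$ along its edges then form a basis. After dilating the points, for every unit vector $b$ each such forest has an edge with $|b^T(z_i-z_j)|>2$. Translate model $i$ by $z_i$ and mix with equal weights.

Given $S$, choose a unit vector $b\in S$. The graph of pairs with $|b^T(z_i-z_j)|\le2$ contains no forest with $p$ edges, so it has fewer than $2p$ non-isolated vertices. Only these pairs can overlap in $S$. By (A.3), the posterior law is within $8p^2/m$ of the required average.

(b) Choose a neighborhood $\mathcal R$ of the identity rotation such that $W(\rho^*_{\mathbf RS},\rho^*_S)\le\epsilon$ for all $S$ and $\mathbf R\in\mathcal R$. Let $a>0$ be its Haar probability. Choose a posterior map with $\int W(\rho_S,\rho_S^*)\,d\gamma_k\le a\epsilon$ for all $k$. For every $S$, the average of $\rho_{\mathbf RS}$ over $\mathcal R$ is then within $2\epsilon$ of $\rho_S^*$. By uniform continuity, this average is a uniform limit of finite convex combinations of the posterior maps $S\mapsto\rho_{\mathbf RS}$. Apply (a). ■

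We now prove the theorem. Approximate $\rho^*$ on $\mathcal G_{p,q}$ by a Borel map with finitely many values in $\mathcal M$, each supported on the grid $\{0,1/N,\dots,1\}$ with $N$ even. Each value is a finite mixture of laws in $\mathcal M$ with at most two atoms. Taking product weights writes the map as a convex combination of maps with such values. By Lemma 2, it suffices to approximate one of these maps in measure. Denote its support at $S$ by $\{a_S,b_S\}$.

We use the embedding of Skorokhod (1965). Run a simple random walk on the grid from $1/2$, absorbed at 0 and 1, and record it only when it visits a new site. Holding the record constant after absorption gives a martingale $M_0,\dots,M_N$ with $M_N\in\{0,1\}$. If $\dim S=q$, let $\tau_S$ be the first time it hits $\{a_S,b_S\}$. Put $\tau_S=0$ in lower dimensions and $\tau_S=N$ in higher ones. Then $M_{\tau_S}$ has the target law for every view.

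The partial paths $v$ form a finite tree. Write $P(v)$ for the probability of $v$ and $M(v)$ for its last value. We attach densities $g^v$ to the nodes one at a time, in order of depth, starting with any density at the root. For a child $v$ of $u$, apply Lemma 1 to $g^u$, keeping the views that have stopped by the end of $u$. Given $\delta>0$, we can choose $g^v$ so that, outside a set of views of measure $\delta$:

- if $S$ has stopped, then $\|g^v_S-g^u_S\|_1\le\delta$;
- otherwise, $\int\min(g^v_S,g^{v'}_S)\le\delta$ for every previously treated node $v'$.

Define

$$(f_1,f_2)=2\sum_{v\text{ leaf}}P(v)\,\big(M(v),1-M(v)\big)\,g^v.$$

Let $S$ lie outside all the exceptional sets. Replace each $g^v_S$ by $g_S^u$, where $u$ is the path $v$ stopped at $\tau_S$. This costs at most $2N\delta$ in $L^1$. By the martingale property, the result is $2\sum_uP(u)(M(u),1-M(u))g^u_S$, summed over stopped paths. The densities of distinct stopped paths overlap by at most $\delta$. So (A.3) gives

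$$\int\varphi\,d\rho_S=\mathrm E\,\varphi(M_{\tau_S})+O(\delta),$$

with a constant depending only on the tree. Let $\delta\to0$. ■

### Proof for Corollary 1

The functionals in (2.2) are affine and uniformly continuous on $\mathcal M$. The law $(1-v)\delta_{1/2}+v(\delta_0+\delta_1)/2$ has $(\mathcal H,\mathcal D_{TV})=(v,v)$. The uniform law on $\{(1\pm v)/2\}$ has $(\mathcal H,\mathcal D_{TV})=(1-\sqrt{1-v^2},v)$. Mixtures of these two laws realize every pair in (2.1). The mixture depends continuously on the pair, since the two laws coincide at $v=0,1$. Theorem 1 now gives statement 2.

For statement 1, put $c_0=0$, $c_q=\max_{\mathcal G_{p,q}}h$ for $1\le q<p-1$, and $c_{p-1}=h(\mathbb R^p)$. When $c_q>c_{q-1}$, let $h_q$ equal $(h-c_{q-1})/(c_q-c_{q-1})$ in dimension $q$, 0 in lower dimensions and 1 in higher ones. Each $h_q$ is attainable by Theorem 1, and the zero function is a landscape. By Lemma 2(a), $h=\sum_q(c_q-c_{q-1})h_q$ is attainable.

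For statement 3, let $S_0$ be the first axis. Approximate $h$ by a model with continuous compactly supported densities. Multiply the two densities by $1\pm\operatorname{sign}\cos Nx_1$ respectively, and renormalize. Then $X_1$ determines $Y$. Along the fibers of the lines in question, $x_1$ has gradient at least $\sin\epsilon$. The Riemann–Lebesgue lemma, which is uniform on compact subsets of $L^1$, shows that these projections change uniformly by $o(1)$ as $N\to\infty$. ■

### Proof for Proposition 1

The function

$$\Gamma(z)=\int\Big|\sqrt{f_1(x)f_2(x+z)}-\sqrt{f_2(x)f_1(x+z)}\Big|\,dx$$

is continuous, because translation is continuous in $L^2$. A view $S$ is a DRS exactly when $f_1$ and $f_2$ are linearly dependent on almost every fiber of $\mathbf P_S$. By Fubini's theorem and continuity, this is equivalent to $\Gamma=0$ on $S^\perp$. The proposition follows. ■

### Proof for Theorem 2

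For statement 1, the function equal to 0 below dimension $q$ and 1 elsewhere is attainable, and it violates (3.1). In statement 2, sufficiency is immediate. For necessity, apply Corollary 1 to continuous functions converging boundedly to $1_{\mathcal U}$, extended by 0 in lower dimensions and 1 in higher ones.

For necessity in statement 3, take $u\in\mathcal N(\mathcal V)\setminus\mathcal N(\overline{\mathcal U})$ and put $3r=\min_{S\in\overline{\mathcal U}}\|\mathbf P_Su\|>0$. Let the classes be uniform on the balls of radius $r$ about $0$ and $u$. Then $\mathcal L=0$ on $\mathcal U$, while $\mathcal L>0$ on a nonempty open subset of $\mathcal V$.

Sufficiency rests on the following lemma.

**Lemma 3** *Let $q<k<p$ and $\mathcal N(\overline{\mathcal V})\subseteq\mathcal N(\mathcal U)$. There is $K<\infty$ such that, for all nonnegative integrable $g_1,g_2$, the overlap $\Omega(S)=\int\min(g_{1,S},g_{2,S})$ satisfies $\int_{\mathcal V}\Omega\,d\gamma_k\le K\int_{\mathcal U}\Omega\,d\gamma_q$.*

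**Proof** We pair up points that the views in $\mathcal V$ confuse, and then redistribute these pairs among the views in $\mathcal U$. By $L^1$ approximation, assume that $g_1,g_2$ are Lipschitz with compact support.

*Step 1: pairing.* For $T\in\mathcal V$, define a measure $\pi_T$ on pairs $(x,y)$. Their common projection onto $T$ has density $\min(g_{1,T},g_{2,T})$. Given that projection, $x$ and $y$ are independent and follow the conditional laws of $g_1$ and $g_2$ on the fiber. The marginals of $\pi_T$ are at most $g_1$ and $g_2$. Hence $\pi_T(dx,dy)=g_1(x)\,dx\,\kappa_T(x,dy)$ for a sub-probability kernel $\kappa_T$.

Put $\pi=\int_{\mathcal V}\pi_T\,d\gamma_k$ and $\kappa=\int_{\mathcal V}\kappa_T\,d\gamma_k$. The mass of $\pi$ is $m=\int_{\mathcal V}\Omega\,d\gamma_k$. Under $\pi_T$, the direction $u=(x-y)/\|x-y\|$ is defined a.e. and lies in $T^\perp$. So $\sin\angle(u,v)\ge\|\mathbf P_Tv\|$ for every unit vector $v$, and

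$$\int\sin^{-q}\angle(u,v)\,\kappa(x,dy)\le A:=\int\|\mathbf P_Tv\|^{-q}d\gamma_k(T).\tag{A.4}$$

Here $A<\infty$, because $\|\mathbf P_Tv\|^2\sim\mathrm{Beta}\{k/2,(p-k)/2\}$ and $k>q$. The same bound holds with $x$ and $y$ exchanged.

*Step 2: two geometric bounds.* Let $\chi(S,u)=1\{\|\mathbf P_Su\|\le\delta\}/c_\delta$, where $c_\delta\asymp\delta^q$ makes $\int\chi\,d\gamma_q=1$. There are $c,B>0$ such that, for all small $\delta$,

$$\int_{\mathcal U}\chi(S,u)\,d\gamma_q\ge c\quad\text{for all }u\in\mathcal N(\overline{\mathcal V}),\tag{A.5}$$

$$\int\chi(S,u)\chi(S,v)\,d\gamma_q\le B\sin^{-q}\angle(u,v)\quad\text{for all unit }u,v.\tag{A.6}$$

For (A.5), invariance shows that $\chi(\cdot,u)\gamma_q$ converges weakly to the uniform law on the $q$-dimensional subspaces of $u^\perp$. If $u\in\mathcal N(\mathcal U)$, this law charges an open ball whose closure lies in $\mathcal U$. Small rotations extend the resulting bound to a neighborhood of $u$, and $\mathcal N(\overline{\mathcal V})$ is compact.

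For (A.6), write $v=u\cos\alpha+u'\sin\alpha$ with $u'$ a unit vector orthogonal to $u$. If $\sin\alpha<4\delta$, use the bound $1/c_\delta$. Otherwise the integrand vanishes unless $\|\mathbf P_Su\|\le\delta$ and $\|\mathbf P_Su'\|\le2\delta/\sin\alpha\le1/2$. These two norms are distributed as the column norms of a $q\times2$ block $\mathbf Z$ of a random orthogonal matrix. Since $p\ge q+2$, the block has density proportional to $\det(\mathbf I-\mathbf Z^T\mathbf Z)^{(p-q-3)/2}$ (Eaton, 1989, Chapter 7), which is bounded on this region. The probability is therefore $\lesssim\delta^{2q}\sin^{-q}\alpha$.

*Step 3: redistribution.* The measure $\chi(S,u)\pi(dx,dy)$ has marginals $a_Sg_1$ and $b_Sg_2$, where $a_S(x)=\int\chi(S,u)\kappa(x,dy)$ and $b_S$ is defined symmetrically. By (A.4) and (A.6), $\int a_S(x)^2d\gamma_q\le AB\,\kappa(x,\mathbb R^p)$. Consequently,

$$\iint a_S^2g_1\,dx\,d\gamma_q\le ABm,\qquad\iint b_S^2g_2\,dy\,d\gamma_q\le ABm.$$

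Put $M=4AB/c$ and discard the pairs with $a_S(x)>M$ or $b_S(y)>M$. Let $m_S$ be the remaining mass. By (A.5) and Markov's inequality,

$$\int_{\mathcal U}m_S\,d\gamma_q\ge cm-2ABm/M=cm/2.$$

The remaining measure has marginals at most $Mg_1$ and $Mg_2$, and its pairs satisfy $\|\mathbf P_S(x-y)\|=O(\delta)$. For each pair, either $g_{1,S}\le g_{2,S}$ at $\mathbf P_Sx$, or $g_{2,S}\le g_{1,S}+O(\delta)$ at $\mathbf P_Sy$. Therefore $m_S\le M\{2\Omega(S)+O(\delta)\}$, uniformly in $S$. Letting $\delta\to0$ proves the lemma with $K=16AB/c^2$. ■

For $t>0$, apply Lemma 3 to the positive and negative parts of $f_1-tf_2$. Their overlap is

$$\Omega_t(S)=\int\min(f_{1,S},tf_{2,S})-\int\min(f_1,tf_2).$$

The case $t=1$ is the total variation loss. The identity $\sqrt{ab}=\frac14\int_0^\infty\min(a,tb)\,t^{-3/2}dt$ gives $\mathcal L(S)=\frac14\int_0^\infty\Omega_t(S)\,t^{-3/2}dt$. Integrating over $t$ proves (3.1). ■

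### Proof for Theorem 3

For $p=2$, apply Corollary 1(1). For $p\ge3$ we need a set that avoids a pattern of slopes. See Denson et al. (2021) for general results of this type.

**Lemma 4** *There are a compact $D\subset[0,1]$ and a probability $\omega$ on $D$ with the following properties. First, $\omega(I)\lesssim|I|^{2/3}$ for all intervals $I$. Second, there are no points $x_1,\dots,x_{17},y_1,\dots,y_{17}\in\mathbb R^2$ for which the 289 slopes of the lines $x_iy_j$ are distinct and all lie in $D$.*

**Proof** Starting from $[0,1]$, retain each closed half of a retained interval independently with probability $2^{-1/4}$. With positive probability the limit set $D$ has Hausdorff dimension $3/4$ (Hawkes, 1981). Frostman's lemma then supplies $\omega$.

The arrays of distinct slopes form a countable union of Lipschitz images of bounded subsets of $\mathbb R^{68}$, on each of which the entries are uniformly separated. Such an image meets $O(2^{68n})$ dyadic cubes of side $2^{-n}$. All sides of one such cube are retained with probability $O(2^{-289n/4})$. Since $289/4>68$, the set $D^{289}$ almost surely misses all these images. ■

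Consider the vectors $w=(1,a,b,0,\dots,0)$ with $a,b\in D$, and put

$$h_n(S)=\min\{1,\ n\min_w\|\mathbf P_Sw\|\}.$$

Each $h_n$ is admissible. Suppose that all are attainable. By passing to the first three coordinates, we may assume $p=3$. Let $\mathcal U$ be the nonempty open set of lines orthogonal to no $w$. By (2.1), there is a sequence of models with $\mathcal D_{TV}(w^\perp)\to0$ for every $w$ and $\mathcal D_{TV}\to1$ on $\mathcal U$. We derive a contradiction, suppressing the index of the sequence.

*Step 1: a walk between the classes.* Let $a,b$ be independent with law $\omega$, and put $\beta=5/4$. Since $\Pr\{\sin\angle(w,z)\le s\}\lesssim s^{4/3}$,

$$\mathrm E\,\operatorname{dist}(z,\mathbb Rw)^{-\beta}\lesssim\|z\|^{-\beta}.\tag{A.7}$$

Define a Markov chain $Z_i=(\mathbf X_i,Y_i)$, started from the model with equal class probabilities. At each step, draw a fresh $w$. From class 1, move to class 2 by the kernel $\kappa_{w^\perp}$ of Lemma 3, built from $f_1,f_2$, and stay put with the remaining probability. From class 2, use the reverse kernel. The chain is stationary and reversible, and its moves are parallel to $w$. It stays put with probability $\mathrm E\,\mathcal D_{TV}(w^\perp)\to0$.

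Put $\ell_i=\|\mathbf X_i-\mathbf X_{i-1}\|$, and let $r(z)$ be the lower quartile of $\ell_1$ given $Z_0=z$. Then $\Pr\{\ell_1\ge r(Z_0)\}\ge3/4$. Reversibility gives $\Pr\{r(Z_1)\le r(Z_0)\}\ge1/2$. Given $(Z_0,Z_1)$, we have $\ell_2\le r(Z_1)$ with probability at least $1/4$. Hence the event

$$\mathcal E=\{\ell_1\ge r(Z_0)\ge\ell_2>0\}$$

has probability at least $1/16-o(1)$.

Let $e(z)$ be the measure of the lines in $\mathcal U$ whose Bayes rule misclassifies $z$. Then $\mathrm E\,e(Z_i)\to0$. We can therefore choose starting states $z_0$ with

$$\Pr(\mathcal E\mid z_0)\ge1/20,\qquad\mathrm E\{e(Z_1)+e(Z_2)\mid z_0\}\to0.$$

Condition on $Z_0=z_0$. Translate and rescale so that $\mathbf X_0=0$ and $r(z_0)=1$. On $\mathcal E$, the points $\mathbf X_1,\mathbf X_2$ have different labels. Call them $x$ (class 1) and $y$ (class 2). Let $\Lambda$ be the law of $(x,y)$ restricted to $\mathcal E$, with marginals $\nu_1,\nu_2$. Overlap is at most the mass misclassified by any rule, so

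$$\int_{\mathcal U}\|\nu_{1,S}\wedge\nu_{2,S}\|\,d\gamma_1\to0.\tag{A.8}$$

*Step 2: tightness.* For $j\ge0$, let $\nu_i^j$ be the part of $\nu_i$ on which $2^j\le\ell_1<2^{j+1}$. Then

$$\sup_z\int\|x-z\|^{-\beta}d(\nu_1^j+\nu_2^j)(x)\lesssim2^{-j\beta}.\tag{A.9}$$

For the contribution of $\mathbf X_1$, this is immediate if $\|z\|\le2^{j-1}$ and follows from (A.7) otherwise. For $\mathbf X_2$, apply (A.7) conditionally on $Z_1$.

We use the standard energy identity in $\mathbb R^3$ (Mattila, 2015, Chapters 3–4). If $\nu$ is a compactly supported signed measure and the right side below is finite for $|\nu|$, then almost all $\nu_S$ have $L^2$ densities and

$$\int\|\nu_S\|_2^2\,d\gamma_1(S)=\frac12\iint\|x-z\|^{-1}d\nu(x)\,d\nu(z).\tag{A.10}$$

Paired points satisfy $\|x-y\|\le1$, and therefore

$$\big|\|x-z\|^{-1}-\|y-z\|^{-1}\big|\le\|x-z\|^{-\beta}+\|y-z\|^{-\beta}.$$

By (A.9), the energy (A.10) of $\nu_1^j-\nu_2^j$ is $\lesssim2^{-j\beta}$. Its support has radius at most $2^{j+2}$, so the Cauchy–Schwarz inequality gives

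$$\int\|\nu^j_{1,S}-\nu^j_{2,S}\|_1\,d\gamma_1\lesssim2^{-j/8}.$$

Together with (A.8), this bounds the mass with $\ell_1\ge2^J$ by $o(1)+O(2^{-J/8})$. Fix a large $J$, discard that part, and pass to a weakly convergent subsequence. From now on, $\Lambda,\nu_1,\nu_2$ denote the nonzero limits. By lower semicontinuity, their $\beta$-potentials, as in (A.9), are bounded.

*Step 3: all slopes lie in $D$.* The kernel $\|z\|^{-1}$ differs from the continuous kernel $\min(\|z\|^{-1},1/s)$ by at most $s^{\beta-1}\|z\|^{-\beta}$. So the weak convergence is convergence in energy. By (A.10), the projections converge in $L^2$, jointly in the line and the point. Now (A.8) gives $\langle\nu_{1,S},\nu_{2,S}\rangle=0$ for almost every $S\in\mathcal U$.

For these $S$,

$$(2s)^{-1}(\nu_1\times\nu_2)\{\|\mathbf P_S(x-y)\|\le s\}\to0\qquad(s\to0).$$

The left side is dominated by the integrable function $\|\nu_{1,S}\|_2\|\nu_{2,S}\|_2$. Integrate over the open set $\mathcal U$ and apply Fatou's lemma. It follows that, for $\nu_1\times\nu_2$-almost every pair, no line of $\mathcal U$ is orthogonal to $z=x-y$.

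Let $\bar\nu_i$ be the projection of $\nu_i$ onto the first two coordinates. It has no atoms, because a measure with bounded $\beta$-potential, $\beta>1$, charges no line. So $(-z_2,z_1,0)$ is almost always nonzero. It is orthogonal to $z$, and hence to some $w$. This says that $z_2/z_1\in D$ for $\bar\nu_1\times\bar\nu_2$-almost every pair.

*Step 4: a forbidden pattern.* The measures $\bar\nu_1,\bar\nu_2$ are not carried by one common line. To see this, note that under $\Lambda$ the difference $z$ is a multiple of some $w$. Also, $\Lambda\{z_1\ne0,\ z_2/z_1\in I\}\le\omega(I)$ for every open interval $I$. Both properties hold before the limit and survive it. A common line would thus force $z=0$ under $\Lambda$. Then $\nu_1=\nu_2$, contradicting the orthogonality in Step 3.

We can therefore choose nonzero restrictions $\alpha_i$ of $\bar\nu_i$ such that each either charges no line or is carried by one line, and they are not carried by the same line. Since they have no atoms, every line through an $\alpha_1$-typical point is $\alpha_2$-null, and conversely.

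Draw 17 points independently from each normalized measure. By Step 3, all 289 slopes lie in $D$ almost surely. If two slopes coincided, one of the points would lie on a null line determined by the others. So the slopes are almost surely distinct, which contradicts Lemma 4. ■

## References

C. Bélisle, J.-C. Massé and T. Ransford. When is a probability measure determined by infinitely many projections? *Annals of Probability*, 25:767–786, 1997.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

S. G. Bobkov and F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. Preprint, 2024.

A. Chang, A. McDonald and K. Taylor. Prescribed projections and efficient coverings by curves in the plane. arXiv:2310.08776, 2023.

R. D. Cook. *Regression Graphics*. Wiley, 1998.

R. O. Davies. On accessibility of plane sets and differentiation of functions of two real variables. *Proceedings of the Cambridge Philosophical Society*, 48:215–232, 1952.

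J. Denson, M. Pramanik and J. Zahl. Large sets avoiding rough patterns. In *Harmonic Analysis and Applications*. Springer, 2021.

M. L. Eaton. *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics, 1989.

K. J. Falconer. Sets with prescribed projections and Nikodym sets. *Proceedings of the London Mathematical Society*, 53:48–64, 1986.

J. Hawkes. Trees generated by a simple branching process. *Journal of the London Mathematical Society*, 24:373–384, 1981.

M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. In *Proceedings of IEEE Globecom*, pages 99–102, 1987.

R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15:153–155, 1968.

P. Mattila. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.

A. V. Skorokhod. *Studies in the Theory of Random Processes*. Addison-Wesley, 1965.

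Q. Wang, X. Yin and F. Critchley. Dimension reduction based on the Hellinger integral. *Biometrika*, 102:95–106, 2015.

A. Yu. Zaitsev. Nonstability of the inversion of the Radon transform. *Journal of Mathematical Sciences*, 88, 1998.

X. Zhang, Q. Mai and H. Zou. The maximum separation subspace in sufficient dimension reduction with categorical response. *Journal of Machine Learning Research*, 21, 2020.

M. Zhu and T. J. Hastie. Feature extraction for nonparametric discriminant analysis. *Journal of Computational and Graphical Statistics*, 12:101–120, 2003.
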